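# Decentralizing Any Controller from One Demonstration over Hypergraphs with Known Local Models and Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperedge-localized training makes cooperative multi-agent reinforcement learning scalable, but its existing guarantee only limits what one update can lose. We show that it can compete with an arbitrary centralized controller after observing that controller once. We assume finite local spaces, hyperedges of bounded size and known local models. Up to an explicit error, each agent's transition is an average over its hyperedges, with noise that is independent across agents.

From one trajectory, our algorithm computes time-dependent policies that each read a single agent's state. It uses a number of local communication rounds that is independent of the number of agents. Apart from model and optimization errors, its expected loss is $O(\Lambda)$, where $\Lambda$ is a parameter of the hypergraph. The constant depends only on the local space sizes, the hyperedge size and the horizon. On every hypergraph, a worst-case loss of order $\Lambda$ is unavoidable, even with unlimited demonstrations and computation. For nearly regular hypergraphs whose hyperedges pairwise share at most one agent, $\Lambda$ vanishes as the degrees grow. When transitions are decoupled, a second bound is independent of the number of states. Local training without a demonstration can lose a constant even when $\Lambda$ is arbitrarily small, and so can exact behavior cloning.

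## 1 Introduction

Large cooperative systems pose two scaling problems for multi-agent reinforcement learning (MARL). No processor should have to train all agents, and no agent should have to observe the global state. Networked MARL restricts training to graph neighborhoods and guarantees approximate stationarity (Qu et al., 2022). HygRL (Anonymous, 2027) uses overlapping hyperedges instead. It trains a critic and policies inside each hyperedge, and each agent averages the policies it holds. Its analysis bounds the return lost in one update, but does not compare the final policies with a centralized controller.

Such a comparison faces two obstacles. The first is informational: good local policies may not exist. The second is computational: finding them is NP-hard, already with one state and two actions per agent.

Earlier work mainly addresses the first obstacle. Jackson & Lacker (2023) compare centralized and distributed optima for heterogeneous agents with decoupled dynamics, under convexity or smallness assumptions. Graphon methods use a limiting interaction structure (Anand et al., 2026; Mekkaoui & Pham, 2026). For one-step problems, the comparison is a form of the subsampling theorem for constraint satisfaction (Goldreich et al., 1998; Barak et al., 2011). Its optimal rate on dense instances was found recently (Bender & Krauthgamer, 2026; Bei & Wu, 2026).

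A working centralized controller, such as a planner or a teacher policy, has already found a way to coordinate. Cloning it need not preserve that coordination, since agents with the correct marginals can choose incompatible actions (see Lee et al., 2026).

In this paper, we show that one trajectory is enough to transfer the coordination. Our algorithm starts from the recorded trajectory and gradually replaces it with best responses to hyperedge critics. The contributions are as follows.

**(i) Decentralization from one demonstration.** In the model of Section 2, hyperedge-local training matches any centralized controller up to a loss $O(\Lambda)$, plus model and optimization errors (Theorem 1). Agents may be heterogeneous and their dynamics coupled. No convexity or graph limit is assumed.

**(ii) Guarantees with very little data.** For decoupled transitions and balanced degrees, we bound the loss independently of the number of states (Theorem 2). The policies therefore act well in states that the demonstration never visits. If the model is decoupled and exact and $\Lambda$ is small, recording a small fraction of the agents suffices (Corollary 2).

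**(iii) Matching lower bounds.** On every hypergraph, further demonstrations and computation can improve the worst-case loss only by a factor independent of the hypergraph. Without a demonstration, local training can lose a constant (Theorem 3).

## 2 Model Formulation

Agents $\mathcal N=\{1,\dots,n\}$ lie on a hypergraph $\mathcal H=(\mathcal N,\mathcal E)$ with $2\le|e|\le k$ and no isolated agent. The hyperedges have weights $w_e>0$ that sum to one. Define

$$d_i=\sum_{e\ni i}w_e,\quad w_{ij}=\sum_{e\ni i,j}w_e,\quad \kappa_i=\Big(\sum_{j\ne i}w_{ij}^2\Big)^{1/2},\quad \kappa=\sum_i\kappa_i,\quad B=n\max_i d_i .$$

Thus $\kappa$ is small when agents spread their interactions over many partners, and $B\le k$ when all degrees $d_i$ are equal.

Each agent has $S$ states and $A$ actions, and $z_i=(s_i,a_i)$. The environment has initial law $\mu$, kernel $P$ and reward $r$. The return is $J=\mathbb E\sum_{t<H}\gamma^t r(z_t)$, with horizon $H$ and $\gamma\in(0,1]$. Whenever we substitute distributions for arguments of a function, we average over independent draws from them.

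**Definition 1 (Local Model).** *A local model consists of initial laws $\mu_i$, rewards $r_e(z_e)\in[0,1]$, and kernels $P_{i,e}(\cdot\,|z_e)$ for the next state of each $i\in e$. Put*

$$\bar r(z)=\sum_e w_e r_e(z_e),\qquad P_i(\cdot\,|z)=\sum_{e\ni i}\frac{w_e}{d_i}P_{i,e}(\cdot\,|z_e).$$

*The model has **coupling** $\beta\in[0,k-1]$ if changing $z_j$, for one $j\in e\setminus i$, moves $P_{i,e}$ by at most $\beta/(k-1)$ in total variation. It has **error** $(\epsilon_p,\epsilon_r)$ if, for all $z$,*

$$|r(z)-\bar r(z)|\le\epsilon_r,\qquad \mathsf W\big(P(\cdot|z),\otimes_iP_i(\cdot|z)\big)\le\epsilon_p,\qquad \mathsf W(\mu,\otimes_i\mu_i)\le\epsilon_p .$$

*Here $\mathsf W$ is the Wasserstein distance for $\operatorname{dist}(s,s')=\sum_i d_i\mathbf 1[s_i\ne s_i']$. The model is **decoupled** if $\beta=0$ and **exact** if both errors vanish.*

Set $L=1+\beta$ and $h=\sum_{t<H}(\gamma L)^t$. This effective horizon is at most $1/(1-\gamma L)$ when $\gamma L<1$, and at most $eH$ when $\beta\le1/H$. In general it can be exponential in $H$.

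A *local policy* $\pi$ consists of rules $\pi_{i,t}(a_i|s_i)$. A *centralized controller* $\Pi$ chooses joint actions from the entire global history and may be randomized. A *demonstration* is one trajectory $z_t^\circ=(s_t^\circ,a_t^\circ)$, $t<H$, of such a controller. Its realized return is $G=\sum_t\gamma^tr(z_t^\circ)$, so $\mathbb EG=J(\Pi)$.

**Definition 2 (Signaling Width).** *For independent uniform signs $\xi_i$, let*

$$\Lambda=\max_f\ \mathbb E_\xi\max_{c\in\{\pm1\}^n}\sum_e w_e\sum_{i\in e}\xi_i\,f_{e,i}(c_{e\setminus i}),$$

*where the outer maximum is over functions $f_{e,i}:\{\pm1\}^{e\setminus i}\to[-1,1]$.*

In words, a coordinator sees one random bit per agent and writes one mark on each agent. Every hyperedge then guesses each member's bit from the other members' marks. Section 5 estimates $\Lambda$.

**Discussion.** Anonymous (2027) measures how far each hyperedge is from evolving autonomously. In Definition 1, an agent can be driven almost entirely by its other hyperedges at no cost in error. In exchange, we require nearly independent noise. Some such condition is necessary. On a balanced complete bipartite graph, let one side observe a common coin and reward the other side for guessing it. Then $\Lambda\to0$, but local policies lose $1/2$.

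## 3 Our Method

### 3.1 Algorithmic Overview

The demonstration specifies actions for one realization of the noise. Algorithm 1 removes the dependence on that realization one time step at a time, starting from the last. At stage $\tau$, it moves each agent's starting distribution from the recorded state to the forecast of that state. It does so in $K$ small steps, repairing the policies after each.

**Algorithm 1: Fading the Demonstration**

**Require:** local model, demonstration $(z^\circ_t)_{t<H}$, integer $K\ge1$

1. Set the forecasts $m_{i,0}=\mu_i$ and $m_{i,t}=P_i(\cdot\,|z^\circ_{t-1})$ for $t\ge1$.
2. For $\tau=H-1,\dots,0$, with all agents working in parallel:
   - Set $x_i=\delta_{s^\circ_{i,\tau}}$, and set $\pi_{i,\tau}(\cdot|s)=\delta_{a^\circ_{i,\tau}}$ for every $s$.
   - Repeat $K$ times:
     - Build the single-agent MDPs $\mathcal M_i$ by Eqs. (1)–(3).
     - Compute an optimal policy $\sigma_i$ of $\mathcal M_i$.
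     - Replace $\pi_i$ with the mean policy $\tilde\pi_i$ of Eq. (4).
     - Replace $x_i$ with $\tilde x_i=x_i+(m_{i,\tau}-\delta_{s^\circ_{i,\tau}})/K$.
3. Return $\pi$.

The algorithm makes $O(KH^2)$ exchanges between agents and their hyperedges. In each exchange, a hyperedge performs a number of operations polynomial in $k$ and $(SA)^k$. Neither count depends on $n$.

### 3.2 Hyperedge-Localized Critics

The *flow* of $(x,\pi)$ from time $\tau$, and its value, are defined by $x_{i,\tau}=x_i$ and

$$y_{i,t}=x_{i,t}\otimes\pi_{i,t},\qquad x_{i,t+1}=P_i(\cdot\,|y_t),\qquad U_\tau(x,\pi)=\sum_{t=\tau}^{H-1}\gamma^{t-\tau}\bar r(y_t).\tag{1}$$

Starting from $v_{i,H}=0$, each hyperedge forms the critic

$$C_{e,t}(z_e)=r_e(z_e)+\gamma\sum_{j\in e}\langle P_{j,e}(\cdot|z_e),v_{j,t+1}\rangle .\tag{2}$$

For a local state-action pair $u$, agent $i$ computes

$$\begin{aligned}q_{i,t}(u)&=\sum_{e\ni i}\frac{w_e}{d_i}C_{e,t}(u,y_{e\setminus i,t}),\qquad p_{i,t}(\cdot|u)=P_i(\cdot\,|u,y_{-i,t}),\\ \rho_{i,t}(u)&=q_{i,t}(u)-\gamma\langle p_{i,t}(\cdot|u),v_{i,t+1}\rangle .\end{aligned}\tag{3}$$

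The MDP $\mathcal M_i$ has rewards $\rho_{i,t}$, kernels $p_{i,t}$ and discount $\gamma$. Its rewards include the effect of agent $i$ on its partners' futures. Let $V_{i,t}$ be the value of $\pi_i$ in $\mathcal M_i$, and let $V^\star_{i,t}$ be the optimal value. The backward recursion continues with $v_{i,t}=V_{i,t}-\min_sV_{i,t}(s)$.

### 3.3 Mean Policy Aggregation

Each agent gives weight $1/K$ to its best response. Start from $x^-_{i,\tau}=x_i-\delta_{s^\circ_{i,\tau}}/K$, which is nonnegative in every round, and from $x^+_{i,\tau}=m_{i,\tau}$. For $t\ge\tau$, set

$$\tilde y_{i,t}=x^-_{i,t}\otimes\pi_{i,t}+\tfrac1K\,x^+_{i,t}\otimes\sigma_{i,t},\qquad \tilde\pi_{i,t}(a|s)\propto\tilde y_{i,t}(s,a).\tag{4}$$

Keep $\pi_{i,t}$ at states of zero mass. Obtain $x^-_{i,t+1}$ and $x^+_{i,t+1}$ by applying the kernel $P_i(\cdot\,|u,\tilde y_{-i,t})$ to $x^-_{i,t}\otimes\pi_{i,t}$ and $x^+_{i,t}\otimes\sigma_{i,t}$, respectively. By induction, $\tilde y$ is the flow of $(\tilde x,\tilde\pi)$.

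**Discussion.** HygRL averages policies across hyperedges. Algorithm 1 averages critics across hyperedges and policies across rounds. Small mixing steps come from conservative policy iteration (Kakade & Langford, 2002). Gradually replacing a reference solution with greedy choices is an idea from dense constraint satisfaction (Goldreich et al., 1998; Mathieu & Schudy, 2008).

## 4 Theoretical Analysis

Throughout, $\pi$ is the output of Algorithm 1 and expectations are over the demonstration. We collect the model and optimization errors in

$$\mathrm{Err}=2kh^2\epsilon_p+2h\epsilon_r+\frac{8k^2hH^4L^{2H}}{K}.$$

**Theorem 1.** *Given a local model as in Definition 1 and one demonstration of any centralized controller,*

$$\mathbb E\,\big(G-J(\pi)\big)_+\le 3k(2SA)^{k+2}h^4\,\Lambda+\mathrm{Err}.$$

*In particular, the right side bounds $J(\Pi)-\mathbb EJ(\pi)$.*

For decoupled models, the same algorithm has a second guarantee in which $S$ does not appear.

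**Theorem 2.** *If in addition $\beta=0$, then*

$$\mathbb E\,\big(G-J(\pi)\big)_+\le 3h^2B\sqrt{\ln(2A^H)}\;\kappa^{1/(2k-1)}+\mathrm{Err}.$$

**Discussion.** To first order, a round loses at most $1/K$ times the weighted amount by which $V^\star_{i,\tau}$ at the recorded states exceeds its forecast. This would have mean zero if $V^\star$ were independent of the demonstration. It is not, because the other agents' recorded actions can depend arbitrarily on agent $i$'s state. However, $V^\star_i$ is a Lipschitz function of hyperedge averages, and $\Lambda$ limits how well such averages can correlate with the noise. Widths of gradient sets play a similar role in mean-field approximation (Eldan, 2018; Augeri, 2021).

The next corollary covers the model of Anonymous (2027), recalled in Appendix A.6, when its noise is independent.

**Corollary 1.** *Consider a hypergraphic environment with finite local spaces, $2\le|e|\le k$, $\gamma<1$ and error profile $(\epsilon_p(e),\epsilon_r(e))$, normalized as in Appendix A.6. Assume that $\mu$ and every $P(\cdot|z)$ are product laws. Put $\bar\epsilon=\sum_ew_e(\epsilon_p(e)+\epsilon_r(e))$.*

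*Its surrogates determine a decoupled local model with $\epsilon_p\le3k\bar\epsilon+\kappa$ and $\epsilon_r\le\bar\epsilon$. Hence both theorems apply, and for some $C=C(k,S,A)$,*

$$J(\Pi)-\mathbb EJ(\pi)\le \frac{C(\Lambda+\bar\epsilon)}{(1-\gamma)^4}+\frac{8k^2H^4}{(1-\gamma)K}.$$

**Corollary 2.** *Suppose the model is exact and decoupled. Let each agent's trajectory be recorded with probability $\nu$, independently of everything else. From this partial record one obtains a local policy with $J(\Pi)-\mathbb EJ(\pi)\le\nu^{-k}\Delta$. Here $\Delta$ is the bound of either theorem, with $S+1$ in place of $S$.*

For example, if $\Lambda\le1$ and $K$ is large, recording a fraction $\Lambda^{1/(2k)}$ of the agents gives loss $O(\sqrt\Lambda)$.

We now turn to lower bounds. Call a training procedure *$R$-local* if each agent's policy depends only on the hypergraph, shared random bits, and the model tables within distance $R$ of that agent.

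**Theorem 3.** ***(i)** For every weighted hypergraph, $H$ and $\gamma$, there is an environment with an exact decoupled model and $S=A=2$ in which some centralized controller beats every local policy by $h\Lambda/(2k)$.*

***(ii)** For all $D\ge3$ and $R$, there is a $D$-regular graph with $\Lambda\le2/\sqrt D$ that carries a family of exactly modeled environments with $S=A=2$ and $H=1$. Each member has a deterministic controller of return $1$, and:*

- *every $R$-local procedure without a demonstration has expected return at most $1/2+1/\sqrt D$ on some member;*
- *cloning the controller's exact conditional law of $a_i$ given $s_i$ has return $1/2$, and so does replaying a demonstration's actions.*

**Discussion.** Fix $k$, $H$, $\gamma$ and $S,A\ge2$, and consider exact models with $K$ large. On every hypergraph, the best possible worst-case loss is then $\Theta(\Lambda)$, whether one demonstration or infinitely many are available.

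Global computation does not replace the demonstration either. Replacing every vertex of a Max-Cut instance with many copies drives $\Lambda$ to zero and preserves the optimal cut fraction. Near-optimal training from scratch therefore remains NP-hard (Håstad, 2001). Complete proofs of the results above are in Appendix A.

## 5 Examples

We report no experiments. The following estimates show where the guarantees are informative.

**Proposition 1.**

*(a) For graphs, $\kappa/\sqrt2\le\Lambda\le\kappa$.*

*(b) For every $k$, $\Lambda\le8kB\kappa^{1/(2k-1)}$.*

*(c) Suppose the weights are equal, and every set $e\setminus i$ can be completed to a hyperedge by at least $D$ different agents. Then $\Lambda\le k\sqrt{2k/D}$.*

*(d) For every $D$, there is an equally weighted 3-uniform hypergraph with $\Lambda\ge1$ in which every agent lies in at least $D$ hyperedges and any two hyperedges share at most one agent.*

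By (a), equally weighted $D$-regular graphs have $\Lambda=\Theta(D^{-1/2})$.

Next, take equally weighted hyperedges that pairwise share at most one agent, with every agent in between $D$ and $cD$ of them. Then $\kappa\le k^{3/2}/\sqrt D$ and $B\le ck$. By (b), $\Lambda\to0$ as $D\to\infty$, however small $D$ is relative to $n$.

Part (d) shows that some balance of degrees is needed once interactions are of higher order. Its construction is the Hadamard code. Briët et al. (2017) relate widths of this kind to locally decodable codes.

## 6 Conclusion

With known local models and independent noise, one trajectory lets hyperedge-local training decentralize any controller. On every hypergraph of bounded hyperedge size, the worst-case loss has the smallest possible order.

The guarantee is informative only when agents have many partners, and Theorem 3(i) shows that this restriction is inherent. The constants are large, the policies need a clock, and strong coupling can make the bound exponential in the horizon. Extending Theorem 2 to coupled transitions remains open.

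## A Proofs of Theoretical Results

### A.1 Technical Lemmas

Write $\operatorname{osc}f=\max f-\min f$. Probability laws satisfy $|\langle p-p',f\rangle|\le\operatorname{osc}(f)\,\mathrm{TV}(p,p')$. We often use $2\le\sum_id_i\le\min(k,B)$ and $\sum_{t<H}\gamma^t\le h$. We also use two standard inequalities.

*Maximal inequality* (Boucheron et al., 2013). Suppose each of $N$ centered variables is a function of independent inputs, and changing input $j$ changes it by at most $c_j$. Then their expected maximum is at most $\|c\|_2\sqrt{(\ln N)/2}$.

*Vector contraction* (Maurer, 2016). Let $\psi_i$ be real-valued and $\phi_i$ vector-valued continuous functions on a compact metric space. If $|\psi_i(\theta)-\psi_i(\theta')|\le\|\phi_i(\theta)-\phi_i(\theta')\|_2$, then, for independent uniform signs,

$$\mathbb E\sup_\theta\sum_i\xi_i\psi_i(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,c}\xi_{i,c}\phi_{i,c}(\theta).$$

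**Lemma 1.** *(a) $\|d\|_2\le\kappa\le\sqrt2(k-1)\Lambda$.*

*(b) For any functions $f_{e,i}:[Q]^{e\setminus i}\to[-1,1]$,*

$$\mathbb E\sup_{y\in\Delta([Q])^n}\sum_ew_e\sum_{i\in e}\xi_if_{e,i}(y_{e\setminus i})\le Q^{k-1}\Lambda .$$

*Proof.* (a) Since $d_i\le\sum_{j\ne i}w_{ij}$, the first bound is the triangle inequality. For the second, take $f_{e,i}(c)=\sum_{j\in e\setminus i}c_j/(k-1)$ in Definition 2. Khintchine's inequality gives

$$(k-1)\Lambda\ge\sum_j\mathbb E\Big|\sum_{i\ne j}w_{ij}\xi_i\Big|\ge\kappa/\sqrt2 .$$

(b) For $\omega$ uniform in $[Q]^n$,

$$f_{e,i}(y_{e\setminus i})=Q^{|e|-1}\,\mathbb E_\omega\Big[f_{e,i}(\omega_{e\setminus i})\prod_{j\in e\setminus i}y_j(\omega_j)\Big].$$

Move $\mathbb E_\omega$ outside the supremum. For fixed $\omega$ and $\xi$, the sum is affine in each number $y_j(\omega_j)\in[0,1]$. It is therefore maximized when all these numbers are $0$ or $1$. The resulting functions of binary marks are bounded by $Q^{k-1}$, so Definition 2 applies. ∎

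Put $h_H=0$ and $h_t=1+\gamma Lh_{t+1}$, so that $h_t\le h_0=h$. By Eqs. (2) and (3),

$$\rho_{i,t}(u)=\sum_{e\ni i}\frac{w_e}{d_i}\Big[r_e+\gamma\sum_{j\in e\setminus i}\langle P_{j,e},v_{j,t+1}\rangle\Big](u,y_{e\setminus i,t}).\tag{5}$$

**Lemma 2.** *Let the $y_{j,t}$ be arbitrary distributions, and let each $v_{j,t}$ take values in $[0,h_t]$. Then changing one coordinate of $z_e$ changes $C_{e,t}$ by at most $h_t$. The time-$t$ value of any Markov policy in $\mathcal M_i$ has oscillation at most $h_t$. The hypothesis on $v$ holds in Algorithm 1.*

*Proof.* Changing $z_i$ changes the bracket in Eq. (5) by at most $1+\gamma\beta h_{t+1}$. It changes the remaining term of $C_{e,t}$ by at most $\gamma h_{t+1}$. These bounds sum to $h_t$.

Likewise, $\operatorname{osc}V_{i,t}\le1+\gamma\beta h_{t+1}+\gamma\operatorname{osc}V_{i,t+1}$. This uses the hypothesis only at times after $t$, so backward induction proves the last two claims. ∎

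### A.2 Analysis of One Round

Fix a stage $\tau$ and write $m_i=m_{i,\tau}$. For a joint state $s$ and functions $F=(F_i)$, define

$$X(s,F)=\sum_id_i\big(F_i(s_i)-\langle m_i,F_i\rangle\big).$$

Adding constants to the $F_i$ does not change $X$.

**Lemma 3.** *With $\alpha=1/K$, every round satisfies*

$$U_\tau(\tilde x,\tilde\pi)-U_\tau(x,\pi)\ge-\alpha X(s^\circ_\tau,V^\star_\tau)-8k^2hH^3L^{2H}\alpha^2 .$$

*Proof.* **Distance between the flows.** Put $\eta_\tau=2\alpha$ and $\eta_{t+1}=L\eta_t+\alpha$. We claim that $\mathrm{TV}(\tilde y_{i,t},y_{i,t})\le\eta_t$ for every $i$.

The starting laws differ by at most $\alpha$. Also, $\tilde y_{i,t}$ is within $\alpha$ of $\tilde x_{i,t}\otimes\pi_{i,t}$. Finally, moving every input of $P_i$ by at most $\eta_t$ moves its output by at most $L\eta_t$. The claim follows by induction. For $t<H$, we have $\eta_t\le\eta:=2HL^H\alpha$.

**Expansion of the value.** Let

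$$E_t=\sum_id_i\langle\tilde x_{i,t}-x_{i,t},v_{i,t}\rangle,\qquad E_H=0 .$$

Eq. (2) gives

$$\bar r(\tilde y_t)-\bar r(y_t)=\sum_ew_e\big[C_{e,t}(\tilde y_t)-C_{e,t}(y_t)\big]-\gamma E_{t+1}.$$

Each $C_{e,t}$ is multilinear in the distributions. Telescoping twice writes its increment as its linear part plus at most $\binom k2$ mixed second differences. By Lemma 2, each of these has absolute value at most $2h\eta^2$. Hence the sum over $e$ equals

$$\sum_id_i\langle\tilde y_{i,t}-y_{i,t},q_{i,t}\rangle+R_t,\qquad|R_t|\le k^2h\eta^2 .$$

Up to an additive constant, $q_{i,t}$ is the action-value function of $\pi_i$ in $\mathcal M_i$. Thus $q_{i,t}=v_{i,t}+\mathrm{Adv}_{i,t}+\text{const}$, where the advantage satisfies $|\mathrm{Adv}_{i,t}|\le h$ and has mean zero under $\pi_{i,t}$ at every state. By Eq. (4),

$$\langle\tilde y_{i,t}-y_{i,t},q_{i,t}\rangle=\langle\tilde x_{i,t}-x_{i,t},v_{i,t}\rangle+\alpha\langle x^+_{i,t}\otimes\sigma_{i,t},\mathrm{Adv}_{i,t}\rangle .$$

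Summing over time, the terms $E_t$ telescope:

$$U_\tau(\tilde x,\tilde\pi)-U_\tau(x,\pi)=E_\tau+\sum_{t\ge\tau}\gamma^{t-\tau}\Big[\alpha\sum_id_i\langle x^+_{i,t}\otimes\sigma_{i,t},\mathrm{Adv}_{i,t}\rangle+R_t\Big].\tag{6}$$

**The first-order term.** Let $\bar x_{i,t}$ be the state law of $\sigma_i$ in $\mathcal M_i$, started from $m_i$. At time $t$, the kernels driving $x^+$ and $\bar x$ differ by at most $\beta\eta_t\le\eta_{t+1}-\eta_t$. Hence $\mathrm{TV}(x^+_{i,t},\bar x_{i,t})\le\eta$.

Replacing $x^+$ with $\bar x$ in Eq. (6) therefore costs at most $2kh\alpha\eta\le kh\eta^2$ per time step. The performance difference identity in $\mathcal M_i$ gives

$$\sum_{t\ge\tau}\gamma^{t-\tau}\langle\bar x_{i,t}\otimes\sigma_{i,t},\mathrm{Adv}_{i,t}\rangle=\langle m_i,V^\star_{i,\tau}-V_{i,\tau}\rangle .$$

Also, $E_\tau=\alpha\sum_id_i\big(\langle m_i,V_{i,\tau}\rangle-V_{i,\tau}(s^\circ_{i,\tau})\big)$. Together, the first-order terms equal

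$$\alpha\sum_id_i\big(\langle m_i,V^\star_{i,\tau}\rangle-V_{i,\tau}(s^\circ_{i,\tau})\big)\ge-\alpha X(s^\circ_\tau,V^\star_\tau),$$

because $V\le V^\star$. The errors total at most $2k^2hH\eta^2$, which is the stated remainder. ∎

**Lemma 4.** *Suppose $W_\tau\ge X(s^\circ_\tau,V^\star_\tau)$ in every round of stage $\tau$. Then the output satisfies*

$$U_0\big((\mu_i)_i,\pi\big)\ge\sum_{\tau<H}\gamma^\tau\big(\bar r(z^\circ_\tau)-W_\tau\big)-8k^2hH^4L^{2H}/K .$$

*Proof.* Let $u_\tau$ be the flow value at the end of stage $\tau$, when $x_i=m_{i,\tau}$, and put $u_H=0$. At the start of stage $\tau$, the flow is concentrated on $z^\circ_\tau$ and its next state laws are $m_{i,\tau+1}$. Its value is therefore $\bar r(z^\circ_\tau)+\gamma u_{\tau+1}$. Sum Lemma 3 over the $K$ rounds and unroll the recursion in $\tau$. ∎

### A.3 From the Flow to the Environment

**Lemma 5.** *Every local policy satisfies*

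$$\big|J(\pi)-U_0((\mu_i)_i,\pi)\big|\le h\epsilon_r+h^2(\epsilon_p+\sqrt S\,\kappa).$$

*If $\beta=0$, the term $\sqrt S\,\kappa$ can be omitted.*

*Proof.* We use the coupling method of Sznitman (1991). Let $\bar z_i$ be independent chains with initial laws $\mu_i$, policies $\pi_i$ and kernels $p_{i,t}$. Then $\bar z_t\sim\otimes_iy_{i,t}$.

Couple these chains with the true process $z_t$. Use optimal couplings for the states, and give an agent the same action in both processes whenever its two states agree. Put $\Delta_t=\mathbb E\operatorname{dist}(s_t,\bar s_t)$. Then $\Delta_0\le\epsilon_p$, and

$$\Delta_{t+1}\le\epsilon_p+\mathbb E\sum_id_i\mathrm{TV}\big(P_i(\cdot|z_t),P_i(\cdot|\bar z_t)\big)+\mathbb E\sum_id_i\mathrm{TV}\big(P_i(\cdot|\bar z_t),p_{i,t}(\cdot|\bar z_{i,t})\big).$$

In the first sum, a disagreeing agent $j$ contributes at most $d_j$ through its own kernel and at most $\beta d_j$ through its partners' kernels. This sum is thus at most $L\Delta_t$.

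The second sum vanishes if $\beta=0$. In general, condition on $\bar z_{i,t}$. The vector $P_i(\cdot|\bar z_t)$ has mean $p_{i,t}(\cdot|\bar z_{i,t})$, and resampling agent $j$ moves it by at most $\sqrt2\,w_{ij}/d_i$ in Euclidean norm. By the Efron–Stein inequality, its mean squared deviation is at most $(\kappa_i/d_i)^2$. The second sum is therefore at most $\sqrt S\,\kappa$.

It follows that $\sum_t\gamma^t\Delta_t\le h^2(\epsilon_p+\sqrt S\kappa)$. Finally, $|r(z_t)-\bar r(\bar z_t)|\le\epsilon_r+\operatorname{dist}(s_t,\bar s_t)$. ∎

### A.4 Theorem 1

Fix a stage $\tau$ and let $Q=2SA$. Let $\theta=(y,v)$ range over the compact set of all inputs allowed in Lemma 2. Each $\theta$ defines MDPs $\mathcal M_i$, whose optimal values we denote by $V^\theta_{i,t}$. This family does not depend on the demonstration, and it contains every $V^\star$ computed during the stage. Put

$$\Psi(s)=\Big(\sup_\theta X(s,V^\theta_\tau)\Big)_+ .$$

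**Lemma 6.** *For any laws $m_i$ and $s\sim\otimes_im_i$, we have $\mathbb E\Psi(s)\le2kQ^{k+2}h^3\Lambda+h\kappa$.*

*Proof.* Fix $\theta_0$. Taking the positive part adds at most $|X(s,V_\tau^{\theta_0})|$ to the supremum. By Lemmas 2 and 1(a), this variable has mean at most $h\|d\|_2\le h\kappa$. Symmetrization then gives

$$\mathbb E\Psi(s)\le h\kappa+2\,\mathbb E_{s,\xi}\sup_\theta\sum_i\xi_id_iV^\theta_{i,\tau}(s_i).\tag{7}$$

Let $\phi_{i,t}(\theta)$ be the vector with the $SA$ coordinates $\rho_{i,t}(u)$ and the $S^2A$ coordinates $h\sqrt S\,p_{i,t}(s'|u)$. Write $\Delta$ for the difference between the values at two parameters. The Bellman equation and Lemma 2 give

$$\begin{aligned}\|\Delta V_{i,t}\|_\infty&\le\max_u\Big(|\Delta\rho_{i,t}(u)|+\tfrac h2\|\Delta p_{i,t}(\cdot|u)\|_1\Big)+\gamma\|\Delta V_{i,t+1}\|_\infty\\&\le\sqrt2\,\|\Delta\phi_{i,t}\|_2+\gamma\|\Delta V_{i,t+1}\|_\infty .\end{aligned}$$

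By Cauchy–Schwarz,

$$\|\Delta V_{i,\tau}\|_\infty\le\sqrt{2h}\Big(\sum_{t\ge\tau}\gamma^{t-\tau}\|\Delta\phi_{i,t}\|_2^2\Big)^{1/2}.$$

Apply vector contraction, and then take the supremum separately for each coordinate $c$. The last term of Eq. (7) is at most

$$4\sqrt h\sum_{t\ge\tau}\gamma^{(t-\tau)/2}\sum_c\mathcal R_{t,c},\qquad \mathcal R_{t,c}=\mathbb E\sup_\theta\sum_i\xi_id_i\phi_{i,t,c}(\theta).\tag{8}$$

For a kernel coordinate, Lemma 1(b) gives $\mathcal R_{t,c}\le h\sqrt S\,Q^{k-1}\Lambda$.

For a reward coordinate, split the bracket in Eq. (5) into $r_e$ and one term for each next state $s'$. In the term for $s'$, write $v_{j,t+1}(s')=h\,\mathbb E\iota_j$ for independent bits $\iota_j\in\{0,1\}$. That term is then the average of a function of $(z_j,\iota_j)_{j\in e\setminus i}$ bounded by $(k-1)h$. Each pair $(z_j,\iota_j)$ takes $Q$ values, so Lemma 1(b) gives

$$\mathcal R_{t,c}\le\big(1+(k-1)Sh\big)Q^{k-1}\Lambda\le kShQ^{k-1}\Lambda .$$

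Hence $\sum_c\mathcal R_{t,c}\le kS^{3/2}hQ^k\Lambda$. Since $\sum_t\gamma^{(t-\tau)/2}\le2h$ and $S^{3/2}\le Q^2/4$, expression (8) is at most $2kQ^{k+2}h^3\Lambda$. ∎

*Proof of Theorem 1.* Take $W_\tau=\Psi(s^\circ_\tau)\ge0$ in Lemma 4. Condition on the demonstration before time $\tau$. This fixes the forecasts $m_{i,\tau}$, and hence $\Psi$. The conditional law of $s^\circ_\tau$ is within $\epsilon_p$ of $\otimes_im_{i,\tau}$ in $\mathsf W$.

By Lemma 2, $\Psi$ is $h$-Lipschitz for $\operatorname{dist}$. Thus

$$\mathbb EW_\tau\le2kQ^{k+2}h^3\Lambda+h\kappa+h\epsilon_p .$$

Also, $G\le\sum_t\gamma^t\bar r(z^\circ_t)+h\epsilon_r$. Lemmas 4 and 5 now give

$$\mathbb E(G-J(\pi))_+\le2kQ^{k+2}h^4\Lambda+(1+\sqrt S)h^2\kappa+\mathrm{Err}.$$

By Lemma 1(a), the middle term is at most $kQ^{k+2}h^4\Lambda$. ∎

### A.5 Theorem 2

The proof combines subsampling of agents (Goldreich et al., 1998) with trajectory trees (Kearns et al., 1999).

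When $\beta=0$, the terms of Eq. (5) that contain $v$ do not depend on $u$. Dropping them leaves $X$ unchanged, and puts rewards in $[0,1]$ and values in $[0,h]$.

Fix a stage $\tau$. For $\chi\in[0,1]$ and a local policy $\pi$, consider the flow $y$ started from $x_j=(1-\chi)\delta_{s_j}+\chi m_j$. Let $V^{s,\chi,\pi}$ be the resulting optimal values at time $\tau$, and redefine

$$\Psi(s)=\Big(\sup_{\chi,\pi}X(s,V^{s,\chi,\pi})\Big)_+ .$$

Again $W_\tau=\Psi(s^\circ_\tau)$ satisfies the hypothesis of Lemma 4. Put $M=\ln(2A^H)$ and $\zeta=\kappa^{1/(2k-1)}$.

**Lemma 7.** *If $s\sim\otimes_im_i$, then $\mathbb E\Psi(s)\le3hB\sqrt M\,\zeta$.*

*Proof.* Since $\Psi\le hB$, we may assume $\kappa<1$. Put $\nu=\zeta^2$. Independently of $s$ and of one another, draw:

- a set $T$ that contains each agent independently with probability $\nu$;
- states $s_j'\sim m_j$;
- maps $\omega_{j,t}$ from state-action pairs to states, with $\omega_{j,t}(u)\sim P_j(\cdot|u)$.

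**Approximating the values.** Fix $(s,\chi,\pi)$. Start each agent $j$ independently at $s_j'$ with probability $\chi$, and at $s_j$ otherwise. Let it follow $\pi_j$ under the maps $\omega_j$. The resulting trajectories $\hat z_j$ are independent, and $\hat z_{j,t}\sim y_{j,t}$. Hence

$$\hat\rho_{i,t}(u)=\sum_{e\ni i}\frac{w_e}{d_i}\,\nu^{1-|e|}\,\mathbf 1[e\setminus i\subseteq T]\,r_e(u,\hat z_{e\setminus i,t})$$

is an unbiased estimate of $\rho_{i,t}(u)$. Let $\hat V_i$ be the optimal time-$\tau$ value for these rewards, clipped to $[0,h]$.

Along a fixed sequence $(u_t)$, the sum $\sum_t\gamma^{t-\tau}(\hat\rho_{i,t}-\rho_{i,t})(u_t)$ is a centered function of the independent pairs $(\mathbf 1[j\in T],\hat z_j)$, $j\ne i$. Changing the pair of agent $j$ changes it by at most $h\nu^{1-k}w_{ij}/d_i$.

Fix a starting state $s^0$ and an independent copy of agent $i$'s maps. Every policy then follows one of at most $A^H$ sequences. The error in the optimal value is at most the largest absolute error among these sequences, averaged over the copy. Clipping cannot increase it. The maximal inequality gives

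$$\mathbb E\big|\hat V_i(s^0)-V_i^{s,\chi,\pi}(s^0)\big|\le h\nu^{1-k}\frac{\kappa_i}{d_i}\sqrt{M/2}.$$

Since $\nu^{1-k}\kappa=\zeta$, it follows that

$$X(s,V^{s,\chi,\pi})\le\mathbb E\big[X(s,\hat V)\mid s\big]+h\sqrt{2M}\,\zeta .\tag{9}$$

**Counting the approximations.** Given $(T,s_T,s',\omega)$, the family $\hat V$ is determined by one starting choice and one action sequence for each agent in $T$. It therefore lies in a list $\mathcal F$ of at most $e^{M|T|}$ families. The list does not depend on $\chi$, $\pi$ or the states $s_i$ outside $T$. We have

$$X(s,\hat V)\le Y:=h\sum_{i\in T}d_i+\max_{F\in\mathcal F}\Big(\sum_{i\notin T}d_i\big(F_i(s_i)-\langle m_i,F_i\rangle\big)\Big)_+ .$$

Apply the maximal inequality to the independent states outside $T$, adding the zero variable to account for the positive part. The second term of $Y$ has conditional mean at most $h\|d\|_2\sqrt{M(|T|+1)/2}$.

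Now use $\mathbb E|T|=\nu n$, $\sqrt n\|d\|_2\le B$ and $\|d\|_2\le\kappa\le\zeta$. Since $Y$ does not depend on $(\chi,\pi)$, Eq. (9) yields

$$\mathbb E\Psi(s)\le hB\zeta+h\sqrt{M/2}\,(B+1)\zeta+h\sqrt{2M}\,\zeta .$$

This is at most $3hB\sqrt M\zeta$, because $B\ge2$ and $M\ge\ln2$. ∎

*Proof of Theorem 2.* Changing $s_j$ changes only the flow of agent $j$. It therefore moves $V_i^{s,\chi,\pi}$ by at most $hw_{ij}/d_i$ for $i\ne j$, and leaves $V_j^{s,\chi,\pi}$ unchanged. Including the change in the evaluation point, $\Psi$ is $(2k-1)h$-Lipschitz for $\operatorname{dist}$.

Conditioning as in Appendix A.4 gives

$$\mathbb EW_\tau\le3hB\sqrt M\zeta+(2k-1)h\epsilon_p .$$

Lemma 4 and the decoupled case of Lemma 5 complete the proof. ∎

### A.6 Corollaries 1 and 2

In the hypergraphic environment of Anonymous (2027), $r=\sum_e\tilde r_e$ with $|\tilde r_e|\le R_e$. Each $\tilde r_e$ is uniformly within $\epsilon_r(e)R_e$ of a surrogate that depends only on $z_e$. The $e$-marginal of $P(\cdot|z)$ is within $\epsilon_p(e)$, in total variation, of a surrogate kernel $P_e(\cdot|z_e)$.

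We take $R_e>0$, rescale so that $\sum_eR_e=1$, set $w_e=R_e$, and replace $r$ with $(1+r)/2$.

*Proof of Corollary 1.* Clip each surrogate reward to $[-R_e,R_e]$ and map that interval affinely onto $[0,1]$. This gives rewards $r_e$ with $\epsilon_r\le\bar\epsilon$.

Fix a reference configuration $z^0$. Let $P_{i,f}$ be the $i$-marginal of $P_f(\cdot|z_i,z^0_{f\setminus i})$. These kernels are decoupled.

Write $P^{(i)}$ for the $i$-marginal of $P$. Suppose $e\cap f=\{i\}$, and let $z'$ agree with $z$ on $e$ and with $z^0$ elsewhere. Then $P^{(i)}(\cdot|z)$ is within $2\epsilon_p(e)$ of $P^{(i)}(\cdot|z')$, which is within $\epsilon_p(f)$ of $P_{i,f}(\cdot|z_i)$.

Draw $e,f\ni i$ independently with probabilities proportional to their weights. They share another agent with probability at most $\min(1,\kappa_i^2/d_i^2)\le\kappa_i/d_i$. By convexity,

$$d_i\,\mathrm{TV}\big(P^{(i)}(\cdot|z),P_i(\cdot|z_i)\big)\le3\sum_{e\ni i}w_e\epsilon_p(e)+\kappa_i .$$

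Both joint laws are products, so summing over $i$ gives $\epsilon_p\le3k\bar\epsilon+\kappa$. Now apply Theorem 1 and Lemma 1(a), with $L=1$ and $h\le1/(1-\gamma)$. ∎

*Proof of Corollary 2.* Add an absorbing state $\bot$, and use initial laws $\nu\mu_i+(1-\nu)\delta_\bot$. Let hyperedge $e$ pay $\nu^{k-|e|}r_e$ if none of its members is at $\bot$, and zero otherwise.

Place every unrecorded agent at $\bot$ with a fixed action. Because transitions are decoupled and independent, the masked trajectory has the initial law and the conditional transitions of this new environment. It is therefore a demonstration there, with expected return $\nu^kJ(\Pi)$.

The new return of any local policy is $\nu^k$ times the original return of its restriction to the original states. Run Algorithm 1 in the new environment and divide either bound by $\nu^k$. ∎

### A.7 Theorem 3 and Proposition 1

*Proof of Theorem 3.* In both parts, states and actions are signs, and states are redrawn independently and uniformly at every step.

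(i) Let $f$ attain $\Lambda$, and set

$$r_e=\frac12+\frac1{2k}\sum_{i\in e}s_if_{e,i}(a_{e\setminus i}).$$

Under a local policy, $s_i$ is independent of $a_{e\setminus i}$, so every step pays $1/2$ in expectation. The controller that maximizes the current reward earns $1/2+\Lambda/(2k)$ per step.

(ii) We use a high-girth indistinguishability argument in the style of Linial (1992). Take an equally weighted $D$-regular graph whose girth is so large that the tables seen by any two adjacent agents, together with the edge between them, lie on a forest. Here $\kappa=2/\sqrt D$, so Proposition 1(a) bounds $\Lambda$.

For edge signs $c$, set $r_{uv}=(1+c_{uv}s_ua_us_va_v)/2$. Writing $\vartheta_u=\mathbb E[s_ua_u]$, a local policy earns

$$\frac12+\frac1{2|\mathcal E|}\sum_{uv\in\mathcal E}c_{uv}\vartheta_u\vartheta_v .\tag{10}$$

The family consists of the signings $c_{uv}=g_ug_v$ with $g\in\{\pm1\}^n$. The controller $a_i=g_i\prod_{j\ne i}s_j$ earns $1$. Its action $a_i$ is uniform given $s_i$, so cloning gives $\vartheta=0$. Replaying fixed actions also gives $\vartheta=0$.

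For uniform $g$, the signs on any forest are independent and uniform. Edge by edge, an $R$-local procedure therefore earns the same expected reward as it would on a fully independent signing. The maximum of Eq. (10) over $\vartheta\in[-1,1]^n$ is attained at one of $2^n$ vertices. For independent signs, the maximal inequality bounds its mean by $1/2+\sqrt{(\ln2)/D}$. Some $g$ therefore gives at most this expected return. ∎

*Proof of Proposition 1.* (a) The lower bound is Lemma 1(a). For the upper bound, write $f_{\{i,j\},i}(c_j)=a_{ij}+b_{ij}c_j$ with $|b_{ij}|\le1$. The terms $a_{ij}$ contribute mean zero. The remaining terms contribute $\sum_j\mathbb E|\sum_iw_{ij}b_{ij}\xi_i|\le\kappa$.

(b) Apply Theorem 2 to the environment of Theorem 3(i) with $H=1$, and let $K\to\infty$. This gives $\Lambda/(2k)\le3B\sqrt{\ln4}\,\kappa^{1/(2k-1)}$.

(c) Group the terms of Definition 2 by $I=e\setminus i$, and maximize over $c_I$ separately in each group. If $I$ has $N_I\ge D$ completions, the maximal inequality bounds its contribution by

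$$\frac{\sqrt{2kN_I}}{|\mathcal E|}\le\sqrt{\frac{2k}D}\,\frac{N_I}{|\mathcal E|}.$$

Finally, $\sum_IN_I\le k|\mathcal E|$.

(d) Take agents $i\in[D]$, together with two agents $u$ and $u'$ for each $u\in\mathbb F_2^D$. The hyperedges are $\{i,u,(u+\mathbf e_i)'\}$. Any two agents lie in at most one hyperedge, and each agent lies in at least $D$.

Mark both $u$ and $u'$ with $\prod_i\xi_i^{u_i}$. In each hyperedge, the product of the two marks equals $\xi_i$. Take this product as $f_{e,i}$ for $i\in[D]$, and set all other functions to zero. Then $\Lambda\ge1$. ∎
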